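# Lattice hardness of fidelity estimation from equatorial-stabilizer and Clifford shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equatorial-stabilizer and random-Clifford shadow tomography determine the fidelity with any pure $n$-qubit target from a number of copies independent of $n$. We show that for simple targets this information cannot be extracted in polynomial time, assuming that learning with errors (LWE) with polynomial modulus is hard for quantum computers. The targets are made from $|+\rangle^{\otimes n}$ by commuting one- and two-qubit phase gates with random angles. Even given these angles, no efficient classical or quantum algorithm distinguishes polynomially many shadows of the target from shadows of the maximally mixed state. We then add a layer of random single-qubit Clifford gates to the target. The conclusion now holds for every efficient, target-independent, single-copy protocol that uses Clifford operations and at most $n/100$ other single-qubit gates per copy, with ancillas and adaptivity allowed. Finally, under the same assumption with prime modulus, random-Clifford shadows of one fixed product state of $n$ qudits of prime dimension $\Theta(n^2)$ are indistinguishable from those of the maximally mixed state.

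## I. Introduction

Checking that a device has prepared the intended state is a basic step in quantum computation. Full tomography needs exponentially many copies, but predicting selected properties can need far fewer [1]. Random-Clifford shadow tomography [2] estimates the fidelity with any pure target from a constant number of copies, and the target may be chosen after the measurements have ended.

Much work has gone into simplifying the measurement. Park, Teo and Jeong [3] showed that equatorial-stabilizer measurements, whose only entangling gates are commuting CZ gates, retain this sampling complexity when combined with the computational basis. Noise-robust variants [4] and much shallower constructions [5–7] have followed.

These results count copies and gates. Turning the data into a fidelity is a separate task, and the advantage in Ref. [3] comes with the proviso that the overlap of the target with an equatorial stabilizer state can be computed efficiently. Efficient post-processing is known for special pairs of target and measurement, such as stabilizer states with Clifford measurements [2], matrix product states with shallow circuits [8], and phase states with a fan-out measurement [9]. In general, known methods for evaluating the standard estimator have a cost exponential in the nonstabilizerness of the target [10]. This does not show that the task is hard. Rough values on random outcomes would suffice, a different estimator might avoid overlaps altogether, and the post-processor might be a quantum computer that can prepare the target itself.

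Earlier hardness results address other tasks. References [11,12] study the hardness of learning a *secret* circuit from its output state or its shadows, and Ref. [13] asks whether a given shadow is consistent with any state. The closest result we know is Ref. [14]. It constructs a bipartite commuting-circuit experiment with $X$-basis readout whose record determines a parameter, but cannot be decoded efficiently under LWE. To our knowledge, no standard assumption was known to imply hardness of fidelity estimation with a *known* target from the usual shadow measurements.

In this work, we prove such hardness under LWE [15]. For random Ising-evolved states, equatorial and random-Clifford shadows are computationally indistinguishable from those of the maximally mixed state (Theorem 1). Thus the proviso of Ref. [3] cannot be removed by any choice of estimator. The same targets have efficient fidelity estimation with the fan-out measurement [9], so two target-independent Clifford schemes with constant sampling complexity can differ superpolynomially in running time.

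Next, we show that no other choice of Clifford measurement solves the problem in general. Once the Ising state is written in random local Pauli axes, every efficient single-copy Clifford protocol that does not know the target fails, even with $n/100$ non-Clifford single-qubit gates per copy (Theorem 2). For qudits of prime dimension $\Theta(n^2)$, a fixed product state is already hard for random-Clifford shadows (Theorem 3).

Our proof uses the lossy form of LWE, in which a uniform matrix is replaced by a low-rank matrix plus small noise [17]. Lossy functions have been used to show that a measurement is computationally undetectable [18], and to hide the entanglement of states with public descriptions [19]. The new step is to show that, with low-rank couplings, a phase measurement is insensitive to a dephasing that would erase all information with uniform couplings. A second new step shows that every stabilizer basis, seen in random local axes, is close enough to equatorial for this argument to apply.

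## II. Preliminaries

### A. Stabilizer bases and equatorial measurements

A *stabilizer basis* is the joint eigenbasis of a maximal commuting group $L$ of Pauli operators, whose signs we ignore. We write
$$\Gamma(L)=\{z\in\mathbb F_2^n: Z^z\in L\}.$$
An *equatorial basis* consists of the states
$$2^{-n/2}\sum_{x\in\{0,1\}^n} \mathrm i^{\,x^\top Gx}(-1)^{b\cdot x}|x\rangle,\qquad b\in\{0,1\}^n,$$
for a symmetric integer matrix $G$. It has $\Gamma(L)=\{0\}$. The complex and real equatorial stabilizer POVMs of Ref. [3] measure in a randomly chosen basis of this form.

We use the normal form of stabilizer states [20]. Each vector in the basis of $L$ is, up to a phase, the Clifford gate $\sum_x \mathrm i^{\,x^\top Gx}|x\rangle\langle x|$ applied to the uniform superposition over a coset of $\Gamma(L)^\perp$, for some symmetric $G$ computable in polynomial time.

### B. Ising states

Throughout, $n$ is large, $n^2\le q\le 2n^2$, and $\omega=e^{2\pi\mathrm i/q}$. The modulus $q$ is a power of two in Theorems 1 and 2, and a prime in Theorem 3. We abbreviate $|+\rangle^{\otimes n}$ to $|+\rangle$. For $M\in\mathbb Z_q^{n\times n}$ and $h\in\mathbb Z_q^n$, define
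$$D_M=\sum_{x\in\{0,1\}^n}\omega^{x^\top Mx}|x\rangle\langle x|,\qquad |\psi_M\rangle=D_M|+\rangle,\qquad R(h)=D_{\operatorname{diag}(h)}.$$
For uniform $M$, the *Ising state* $|\psi_M\rangle$ is prepared by one phase gate on each qubit and one controlled-phase gate on each pair, with independent uniform angles in $(2\pi/q)\mathbb Z_q$. Every amplitude of $|\psi_M\rangle$ is easy to compute.

These states average to $I/2^n$. Hence each unit vector $|m\rangle$ defines a probability distribution
$$\mu_m(M)=q^{-n^2}\,2^n|\langle\psi_M|m\rangle|^2. \tag{1}$$
We also write $|e_\theta\rangle=(|0\rangle+e^{\mathrm i\theta}|1\rangle)/\sqrt2$.

### C. Learning with errors

Set
$$r=\Big\lfloor\frac{n}{200\log_2q}\Big\rfloor,\qquad \alpha=\frac1{2000\,n}.$$
Let $B\in\mathbb Z_q^{r\times n}$ and $s\in\mathbb Z_q^r$ be uniform. Let $e\in\mathbb Z^n$ have independent entries, each obtained by rounding a centered Gaussian of standard deviation $\alpha q/\sqrt{2\pi}$. We denote by $\varepsilon(T)$ the largest advantage with which a quantum circuit of size $T$ distinguishes $(B,\,s^\top B+e^\top \bmod q)$ from a uniform pair.

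**LWE assumption.** For every polynomial $T$, the advantage $\varepsilon(T)$ is negligible, that is, smaller than every inverse polynomial in $n$.

This is decisional LWE with standard parameters. Since $\alpha q>2\sqrt r$, the reductions of Refs. [15,16] base it on the worst-case quantum hardness of approximating the shortest-vector length in $r$-dimensional lattices within a factor $\tilde O(r/\alpha)=\tilde O(r^2)$.

### D. Protocols

A *protocol* measures $N$ copies of an input state, one per round, and keeps no quantum memory between rounds. A randomized classical controller chooses each operation from the *record* so far, which consists of all its coins and outcomes. The controller does not know the target.

A *post-processor* is a quantum circuit that receives the final record and the full description of the target, and outputs a bit. Its *advantage* is the absolute difference between its acceptance probabilities when the input is the target and when the input is maximally mixed. Both probabilities are averaged over the choice of target.

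We let $T\ge N$ bound the total circuit size of the protocol and post-processor. Gates are treated as exact, since compiling them to exponential precision changes none of the bounds.

## III. Hardness of equatorial and random-Clifford shadows

**Theorem 1. [Shadows of Ising states]** *Let $q$ be a power of two, and let the target be $|\psi_M\rangle$ with $M$ uniform. Suppose each round measures in an equatorial basis of the controller's choice, in the computational basis, or in a fresh uniformly random stabilizer basis. Then every post-processor has advantage at most*
$$N\big(2n\,\varepsilon(T')+2^{-cn}\big),\qquad T'=\operatorname{poly}(n,T), \tag{2}$$
*where $c>0$ is a universal constant. Under the LWE assumption, this is negligible for polynomial $T$.*

The theorem covers both schemes of Ref. [3] and the global scheme of Ref. [2]. For the complex equatorial scheme and the global scheme, a constant number of copies distinguishes the two inputs if time $2^{O(n)}$ is allowed. As another special case, one may measure every copy in the $X$ basis. The output of this random commuting circuit is then indistinguishable from fair coin flips, even given the circuit. Our angles have resolution $2\pi/q$, so this does not include the constant-resolution ensemble of Ref. [24].

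The proof exchanges the roles of measurement and target. Given a measurement outcome with vector $|m\rangle$, the matrix $M$ has distribution $\mu_m$. We show that $\mu_m$ looks uniform whenever $|m\rangle$ has the following structure.

**Definition.** Let $|m\rangle$ be a unit vector and $A\in\mathbb Z_q^{n\times n}$. The pair $(m,A)$ is *aligned* if there are a set $J\subseteq[n]$ and a finite decomposition
$$D_A^\dagger|m\rangle=\sum_a\lambda_a\Big(\bigotimes_{i\in J}|e_{\theta_{a,i}}\rangle\Big)\otimes|\eta_a\rangle, \tag{3}$$
with unit vectors $|\eta_a\rangle$ on the remaining qubits, such that
$$\Big(\sum_a|\lambda_a|\Big)^2\,2^{-|J|/11}\le2^{-n/40}. \tag{4}$$

**Lemma 1.** *Suppose a quantum circuit outputs a classical string $\xi$ and an $n$-qubit register whose state, conditioned on $\xi$, is a pure state $|m\rangle$. Suppose $\xi$ contains a matrix $A$ such that $(m,A)$ is aligned, except with probability $\delta$. Draw $M$ from $\mu_m$, and let $M'$ be independent and uniform. Then any circuit distinguishes $(\xi,M)$ from $(\xi,M')$ with advantage at most*
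$$2n\,\varepsilon(T')+\delta+2^{-n/200}+\sqrt q\,2^{-n/400},$$
*where $T'$ is the total size of the two circuits plus $\operatorname{poly}(n)$.*

The proof is in Appendix A, and its idea is as follows. One can sample $\mu_m$ by applying random Ising couplings to $|m\rangle$ and measuring the phase of each qubit. LWE lets us replace these couplings by ones that cancel $A$, up to a low-rank matrix $S^\top B$ and small noise.

The low-rank gate is a superposition of $q^{2r}$ products of single-qubit rotations. The phase measurement tells these branches apart, so they do not interfere. It follows that measuring $Bx$ beforehand has almost no effect. We then use LWE again to return to uniform couplings. Now measuring $Bx$ removes nearly all coherence, and the outcome is statistically uniform.

## IV. Hardness for general Clifford protocols

The fan-out measurement of Ref. [9] escapes Theorem 1 because it is adapted to the $Z$ axes of the target. We now hide these axes from the controller.

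Call a protocol *$t$-doped* if each round consists of ancillas in $|0\rangle$, Clifford gates, computational-basis measurements, and at most $t$ arbitrary single-qubit gates. The operations may occur in any order and may depend on earlier outcomes, including those of the same round. All qubits are measured at the end of the round. This loses no generality, since the controller may ignore outcomes.

**Theorem 2. [Clifford protocols with few non-Clifford gates]** *Let $q$ be a power of two. Let the target be $C|\psi_M\rangle$, where $M$ is uniform and $C$ is a tensor product of independent uniform single-qubit Clifford gates. For every $t$-doped protocol with $t\le n/100$, every post-processor that is given $(C,M)$ has advantage at most (2).*

This includes Pauli shadows, Clifford circuits of any depth and geometry, and ancilla-assisted Clifford schemes. Three lemmas, proved in Appendix D, reduce it to Lemma 1. Let $f_L(J)$ be the dimension of the projection of $\Gamma(L)$ onto the coordinates in $J$, and put
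$$\Phi(L)=\max_{J\subseteq[n]}\big(|J|-11f_L(J)\big).$$

**Lemma 2.** *Let $4$ divide $q$. From $L$ one can compute, in polynomial time, a matrix $A$ with the following property. If $\Phi(L)\ge11(\tau+n/40)$, then $(m,A)$ is aligned for every unit vector $|m\rangle$ spanned by at most $2^\tau$ vectors of the basis of $L$.*

**Lemma 3.** *For every fixed $L$ and $C$ as in Theorem 2,*
$$\Pr_C\big[\Phi(C^\dagger LC)<n/2\big]\le e^{-n/2178}.$$

**Lemma 4.** *Given the earlier record and the coins, a $t$-doped round is a rank-one POVM $\{\beta_o|m_o\rangle\langle m_o|\}$. Each $|m_o\rangle$ is spanned by at most $4^t$ vectors of a stabilizer basis, whose group $L_o$ can be computed from the record in polynomial time.*

The theorems concern averages over targets. They also imply failure on almost every individual target.

**Corollary. [Fidelity estimation]** *Assume LWE. Fix a polynomial-size protocol as in Theorem 1 or 2, and a polynomial-size quantum estimator. Say that the estimator succeeds on a target if, both for the target and for $I/2^n$ as input, it is within $1/3$ of the true fidelity with probability at least $2/3$. Then it succeeds on a negligible fraction of the targets in that theorem. The same holds if $I/2^n$ is replaced by the orthogonal pure state $CZ_1|\psi_M\rangle$, with $C=I$ for Theorem 1.*

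The bound (2) also gives quantitative statements. Suppose LWE is exponentially hard, in the sense that $\varepsilon(2^{c'r})\le2^{-c'r}$ for some $c'>0$. Then a constant advantage requires $T\ge2^{\Omega(n/\log n)}$, close to the $2^{O(n)}$ cost of direct simulation.

## V. A fixed product target for qudits

For large local dimension, the measurement itself supplies the random Ising couplings, and the target need not be random.

**Theorem 3. [Shadows of a product state]** *Let $q$ be prime. Consider $n$ qudits of dimension $q$ and the target*
$$|\chi\rangle=\Big(\frac{|0\rangle+|1\rangle}{\sqrt2}\Big)^{\otimes n}.$$
*If each round measures in a fresh uniformly random qudit stabilizer basis, then every post-processor has advantage at most (2).*

Here $O(q)=O(n^2)$ copies suffice for constant-accuracy fidelity estimation when time is unrestricted [23]. Under LWE, polynomial time does not suffice, although the target has no entanglement. The proof is in Appendix C.

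## VI. Discussion

Under LWE, the sampling efficiency of Clifford-based shadow tomography does not extend to computational efficiency, even for targets made by commuting two-qubit gates and local rotations. The difficulty comes from measuring before the target is known. With $C$ known in advance, the targets of Theorem 2 have efficient fidelity estimation by Clifford measurements [9]. Without it, a single-copy scheme that handles these targets efficiently must use more than $n/100$ non-Clifford single-qubit gates in some round.

Our results are asymptotic, and the constants have not been optimized. Two questions remain open. First, we have not proved hardness of *qubit* Clifford shadows for a fixed product state or a Dicke state. The reduction needs noise made of small angles, which qubit Clifford gates cannot supply. Second, Theorem 2 does not cover joint measurements of several copies, or measurements with many non-Clifford gates. We do not know whether either gives efficient target-independent fidelity estimation for this ensemble.

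## Appendix A: Proof of Lemma 1

### 1. The phase measurement

The *phase measurement* of a qubit is the POVM with elements $(2/q)|e_{2\pi k/q}\rangle\langle e_{2\pi k/q}|$, for $k\in\mathbb Z_q$. On $|e_\theta\rangle$ its outcome distribution is
$$p_\theta(k)=\frac{1+\cos(\theta-2\pi k/q)}{q}.$$
We have $(\sqrt{p_\theta}+\sqrt{p_{\theta'}})^2\le8/q$ and $\sum_k(p_\theta-p_{\theta'})^2=(1-\cos(\theta-\theta'))/q$. Therefore
$$\sum_k\sqrt{p_\theta(k)p_{\theta'}(k)}=1-\frac12\sum_k\big(\sqrt{p_\theta}-\sqrt{p_{\theta'}}\big)^2\le1-\frac{1-\cos(\theta-\theta')}{16}. \tag{A1}$$

Given a matrix $W$ and a register in state $\sigma$, consider the following efficient sampler.

1. Apply $D_{A+W}^\dagger$ to the register.
2. Perform the phase measurement on every qubit, obtaining $k\in\mathbb Z_q^n$.
3. Output $M=A+W+\operatorname{diag}(k)$.

Given $W$, the outcome $k$ has probability $(2/q)^n\langle\psi_M|\sigma|\psi_M\rangle$. If $W$ is uniform, summing over the $q^n$ values of $k$ gives
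$$\Pr[M]=q^{-n^2}\,2^n\langle\psi_M|\sigma|\psi_M\rangle. \tag{A2}$$

### 2. Five experiments

Let $B,S\in\mathbb Z_q^{r\times n}$ be uniform, and let $E\in\mathbb Z^{n\times n}$ have independent LWE noise entries. To *dephase* the register means to apply $R(B^\top u_0)$ for a uniform $u_0\in\mathbb Z_q^r$, which is then discarded. Each experiment below outputs $(\xi,M)$. The first four run the sampler on the register $|m\rangle$.

| Experiment | Matrix $W$ | Register |
|---|---|---|
| 0 | uniform | unchanged |
| 1 | $S^\top B+E$ | unchanged |
| 2 | $S^\top B+E$ | dephased |
| 3 | uniform | dephased |

In Experiment 4, $M$ is uniform and independent of $\xi$. By (A2), Experiments 0 and 4 are the two distributions in the lemma.

The rows of $S^\top B+E$ are LWE samples with the same $B$ and independent secrets. Given $(B,W)$, Experiments 0 to 3 can be run efficiently. Replacing one row at a time shows that Experiments 0 and 1 are distinguished with advantage at most $n\,\varepsilon(T')$. The same holds for Experiments 2 and 3. The two remaining comparisons are statistical.

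### 3. Experiments 1 and 2

Fix $\xi$ for which $(m,A)$ is aligned. For $w=(u,v)\in\mathbb Z_q^{2r}$, put $h_w=B^\top u+S^\top v$. The identity
$$\omega^{-(Sx)\cdot(Bx)}=q^{-r}\sum_{u,v}\omega^{u\cdot v+u\cdot Bx+v\cdot Sx}$$
gives, after a shift of $u$,
$$D_{S^\top B}^\dagger\,R(B^\top u_0)=q^{-r}\sum_w\omega^{(u-u_0)\cdot v}R(h_w).$$
Define
$$|\varphi\rangle=D_E^\dagger D_A^\dagger|m\rangle,\qquad g_k(h)=(2/q)^{n/2}\langle+|R(k)^\dagger R(h)|\varphi\rangle.$$
Given $B,S,E$ and $u_0$, the outcome $k$ has probability
$$q^{-2r}\Big|\sum_w\omega^{(u-u_0)\cdot v}g_k(h_w)\Big|^2.$$
Experiment 1 is the case $u_0=0$. When the square is expanded, the terms with $w=w'$ do not depend on $u_0$. The total variation distance between the two experiments is therefore at most the expectation of
$$\Delta=q^{-2r}\sum_{w\ne w'}\sum_k|g_k(h_w)|\,|g_k(h_{w'})|. \tag{A3}$$

We first account for the noise. Let $\Pi_{ij}$ project onto $x_ix_j=1$. Then
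$$D_E^\dagger=\prod_{i,j}\big(I+(\omega^{-E_{ij}}-1)\Pi_{ij}\big).$$
Each $\Pi_{ij}$ is a combination of $Z$-type Pauli operators whose absolute coefficients sum to one. Hence $D_E^\dagger=\sum_zd_zZ^z$ with
$$\sum_z|d_z|\le\Lambda:=\prod_{i,j}\big(1+2\pi|E_{ij}|/q\big).$$
For large $n$, the root mean square of $E_{ij}$ is at most $\alpha q/\sqrt{2\pi}+1/2\le\alpha q$. By independence and Minkowski's inequality,
$$\mathbb E\,\Lambda^2\le(1+2\pi\alpha)^{2n^2}\le e^{4\pi n/2000}\le2^{n/100}. \tag{A4}$$

Since $Z|e_\theta\rangle=|e_{\theta+\pi}\rangle$, the vector $|\varphi\rangle$ has a decomposition of the form (3) with the same set $J$. Its absolute coefficients sum to at most $\Lambda\sum_a|\lambda_a|$. This decomposition does not depend on $B$ or $S$.

Fix $w\ne w'$. Insert the decomposition into both factors in (A3) and apply the triangle inequality. Consider one pair of terms, with angles $\theta_i$ and $\theta_i'$ on $J$. The sum over $k$ factorizes into a sum for each qubit in $J$ and a sum for the remaining qubits. The last sum is at most one by the Cauchy–Schwarz inequality. By (A1), the pair contributes at most
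$$\prod_{i\in J}\Big(1-\frac{1-\cos\gamma_i}{16}\Big),\qquad \gamma_i=\theta_i-\theta_i'+\frac{2\pi}q(h_w-h_{w'})_i,$$
times the product of its absolute coefficients.

The entry $(h_w-h_{w'})_i$ is a nonzero linear function of the $i$th columns of $B$ and $S$. These entries are therefore independent, and each is uniform on a nontrivial subgroup of $\mathbb Z_q$. Thus $\mathbb E\cos\gamma_i=0$, and the product has expectation $(15/16)^{|J|}\le2^{-|J|/11}$.

There are fewer than $q^{4r}$ pairs $(w,w')$, and $q^{2r}\le2^{n/100}$. Combining this with (4) and (A4) gives
$$\mathbb E\,\Delta\le2^{n/100}\,2^{n/100}\,2^{-n/40}=2^{-n/200}.$$
Strings $\xi$ that are not aligned add at most $\delta$.

### 4. Experiments 3 and 4

Fix any $\xi$, and write $m_x=\langle x|m\rangle$. The dephased state has entries $\sigma_{xy}=m_x\overline{m_y}$ when $Bx=By$, and zero otherwise. In Experiment 3, $W$ is independent of $B$. By (A2), the density of $M$ relative to the uniform distribution is
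$$1+\sum_{x\ne y}\sigma_{xy}\,\omega^{y^\top My-x^\top Mx}.$$

For $x\ne y$, the matrix $yy^\top-xx^\top$ is nonzero modulo $q$ and determines $(x,y)$. Indeed, its diagonal is $y-x$, and a row $i$ with $x_i\ne y_i$ equals $y^\top$ or $-x^\top$ according to its diagonal entry. So the sum runs over distinct nontrivial characters of $M$, and its mean square is $\sum_{x\ne y}|\sigma_{xy}|^2$.

The vector $x-y$ has an entry $\pm1$, so $\Pr_B[Bx=By]=q^{-r}$. The mean square, averaged over $B$, is thus at most $q^{-r}$. By Cauchy–Schwarz, the total variation distance is at most $q^{-r/2}\le\sqrt q\,2^{-n/400}$. Adding the four comparisons proves the lemma. ∎

## Appendix B: Proofs of Theorems 1 and 2 and the Corollary

For Theorem 1, set $C=I$. Let $H_\ell$ be the experiment in which the first $\ell$ rounds receive $I/2^n$ and the remaining rounds receive the target. We must compare $H_0$ with $H_N$. It suffices to bound the advantage between $H_{\ell-1}$ and $H_\ell$ by $2n\,\varepsilon(T')+2^{-cn}$.

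In both experiments, the record before round $\ell$ is independent of $(C,M)$. Condition on this record and on the coins of round $\ell$. By Lemma 4, the round is a POVM $\{\beta_o|m_o\rangle\langle m_o|\}$. In $H_{\ell-1}$, the probability of $(o,C,M)$ is
$$\Pr[C]\,q^{-n^2}\beta_o\,|\langle m_o|C|\psi_M\rangle|^2=\frac{\beta_o}{2^n}\cdot\Pr[C]\cdot\mu_{C^\dagger m_o}(M). \tag{B1}$$
In $H_\ell$, the last factor is replaced by $q^{-n^2}$. In both cases, $o$ is distributed as for a maximally mixed input and is independent of $C$.

We now build the circuit required by Lemma 1.

1. Run the first $\ell-1$ rounds on maximally mixed inputs.
2. Run round $\ell$, with every gate complex conjugated, on one half of $n$ Bell pairs. Outcome $o$ occurs with probability $\beta_o/2^n$ and leaves the other half in $|m_o\rangle$.
3. Sample $C$ and apply $C^\dagger$ to that half.
4. Compute $L_o$, and let $A$ be the matrix of Lemma 2 for $C^\dagger L_oC$.
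5. Output the register, together with the string $\xi$ consisting of the record, $C$ and $A$.

Given $(\xi,M)$, a distinguisher can prepare copies of $C|\psi_M\rangle$, finish the protocol, and run the post-processor. By (B1), it simulates $H_{\ell-1}$ when $M$ is drawn from $\mu_{C^\dagger m_o}$, and $H_\ell$ when $M$ is uniform. It remains to bound the probability $\delta$ that the pair is not aligned.

*Theorem 2.* By Lemma 4, we may take $\tau=2t\le n/50$ in Lemma 2. Then $11(\tau+n/40)<n/2$. Since $L_o$ is independent of $C$, Lemma 3 gives $\delta\le e^{-n/2178}$.

*Theorem 1.* Condition also on the type of the round. For the computational basis, $\mu_{m_o}$ is exactly uniform, so the two experiments coincide. In the other cases, take $\tau=0$. For an equatorial basis, $\Phi(L)=n$ and $\delta=0$.

For a uniformly random basis, each nonidentity Pauli operator lies in $L$ with probability $1/(2^n+1)$. Hence $\mathbb E|\Gamma(L)|<2$, and $\dim\Gamma(L)\le n/20$ except with probability $2^{1-n/20}$. When this bound holds, the choice $J=[n]$ gives $\Phi(L)\ge9n/20>11n/40$. So $\delta\le2^{1-n/20}$.

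Lemma 1 now proves both theorems. ∎

*Corollary.* Let the post-processor accept when the estimate exceeds $1/2$. For a fixed target, let $p_1$ and $p_0$ be its acceptance probabilities on the target and on $I/2^n$. Success implies $p_1-p_0\ge1/3$.

Define a second post-processor as follows. It simulates both experiments once for the given target, obtaining bits $d_1$ and $d_0$. It also obtains a bit $d$ from the actual record. It then accepts with probability $\frac12+(d_1-d_0)(d-\frac12)$. Its advantage is $\mathbb E(p_1-p_0)^2$, which the theorems show to be negligible. Markov's inequality gives the first claim.

For the second claim, note that $Z_1|\psi_M\rangle=|\psi_{\tilde M}\rangle$, where $\tilde M$ is $M$ with $q/2$ added to its first diagonal entry. The matrix $\tilde M$ is uniform and determines $M$. By the theorems, the record of this state is also indistinguishable from that of $I/2^n$, given $(C,M)$. The triangle inequality shows that it is indistinguishable from the record of the target, and the same argument applies. ∎

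## Appendix C: Proof of Theorem 3

The rounds are independent and both inputs can be prepared efficiently. It therefore suffices to treat one round and multiply by $N$.

A round applies a uniform Clifford unitary $U$, observes $y$, and yields the stabilizer state $|s\rangle=U^\dagger|y\rangle$. Given $|s\rangle$, the pair $(U,y)$ has a distribution that does not depend on the input and can be sampled by symplectic linear algebra. We may thus take $|s\rangle$ as the record. It is uniform for the maximally mixed input. For the input $|\chi\rangle$, it has relative density $q^n|\langle s|\chi\rangle|^2$.

For odd prime $q$, the stabilizer states are, up to phase, exactly the states [22]
$$|s\rangle=q^{-(n-j)/2}\sum_{x\in\mathbb Z_q^n:\,Kx=\kappa}\omega^{x^\top Gx+b\cdot x}|x\rangle,$$
where $K$ is a $j\times n$ matrix of rank $j$. Conditioned on $j$, a uniform stabilizer state is obtained by choosing $K,\kappa,G,b$ independently and uniformly. This is because every support is equally likely, and a uniform quadratic polynomial restricts to a uniform one on the support, up to a constant. The distribution of $j$ can be sampled by drawing a uniform Clifford unitary.

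The number of $Z$-type stabilizers is $q^j$. As in Appendix B, $\mathbb E\,q^j=1+(q^n-1)/(q^n+1)<2$. Hence
$$q^j\le2^{n/40} \tag{C1}$$
except with probability $2^{1-n/40}$.

Now pass to $n$ qubits. Let $\Pi_\kappa$ project onto the strings $x\in\{0,1\}^n$ with $Kx=\kappa \pmod q$. Put
$$\pi_\kappa=\langle+|\Pi_\kappa|+\rangle,\qquad |m_\kappa\rangle=\pi_\kappa^{-1/2}\,\Pi_\kappa|+\rangle,\qquad M=G+\operatorname{diag}(b).$$
Since $x_i^2=x_i$ on the support of $|\chi\rangle$,
$$q^n|\langle s|\chi\rangle|^2=q^j\pi_\kappa\cdot2^n|\langle\psi_M|m_\kappa\rangle|^2.$$
So for the input $|\chi\rangle$, the variables $j,K,b$ keep their original distribution, $\kappa$ has distribution $\pi$, and $M$ has distribution $\mu_{m_\kappa}$. Measuring $Kx$ on $|+\rangle$ efficiently produces both $\kappa$ and $|m_\kappa\rangle$.

Take $A=0$ and $J=[n]$. The expansion
$$|m_\kappa\rangle=\pi_\kappa^{-1/2}q^{-j}\sum_{v\in\mathbb Z_q^j}\omega^{-v\cdot\kappa}R(K^\top v)|+\rangle$$
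has the form (3) with $(\sum_a|\lambda_a|)^2=1/\pi_\kappa$. Given (C1), the event $\pi_\kappa<2^{-n/20}$ has probability at most $2^{-n/40}$. Outside this event, (4) holds because $1/20\le1/11-1/40$. Lemma 1 then lets us replace $M$ by an independent uniform matrix.

It remains to replace $\kappa$. For distinct $x,x'\in\{0,1\}^n$, we have $\Pr_K[Kx=Kx']\le q^{-j}$. Hence $\mathbb E_K\sum_\kappa\pi_\kappa^2\le2^{-n}+q^{-j}$. By Cauchy–Schwarz, the average distance of $\pi$ from uniform is at most $(q^j2^{-n})^{1/2}$, which is exponentially small under (C1). With $M$ and $\kappa$ uniform, $|s\rangle$ is uniform. ∎

## Appendix D: Proofs of the other lemmas

### 1. Proof of Lemma 2

Choose one vector $|s_0\rangle$ in the basis of $L$, compute the matrix $G$ in its normal form, and set $A=(q/4)G$. Then $D_A$ is Clifford, and $D_A^\dagger|s_0\rangle$ is the uniform superposition over a coset of $\Gamma(L)^\perp$. It therefore lies in the span of $\{Z^z|+\rangle:z\in\Gamma(L)\}$.

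Every other basis vector is a Pauli operator applied to $|s_0\rangle$. Conjugating that operator by $D_A$ gives another Pauli operator, which shifts the labels $z$ to a coset of $\Gamma(L)$. Consequently
$$D_A^\dagger|m\rangle=\sum_zc_zZ^z|+\rangle,$$
where $z$ ranges over at most $2^\tau$ cosets of $\Gamma(L)$.

Let $J$ attain $\Phi(L)$, and group the terms by the restriction of $z$ to $J$. This gives a decomposition (3) with angles in $\{0,\pi\}$ and at most $2^{\tau+f_L(J)}$ mutually orthogonal terms. By Cauchy–Schwarz,
$$\Big(\sum_a|\lambda_a|\Big)^2\,2^{-|J|/11}\le2^{\tau+f_L(J)-|J|/11}=2^{\tau-\Phi(L)/11}\le2^{-n/40}.$$
The set $J$ is used only in the analysis and need not be computed. ∎

### 2. Proof of Lemma 3

Up to signs, the operators $P_i=C_iZC_i^\dagger$ are independent and uniform in $\{X,Y,Z\}$. Write
$$\Gamma=\Gamma(C^\dagger LC)=\Big\{z:\bigotimes_iP_i^{z_i}\in L\Big\},$$
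and let $J_0$ be the set of coordinates on which all vectors of $\Gamma$ vanish.

Fix $i$ and all $P_k$ with $k\ne i$. At most one value of $P_i$ gives $i\notin J_0$. Otherwise $L$ would contain two operators that anticommute on qubit $i$ and commute on every other qubit. Hence $\mathbb E|J_0|\ge2n/3$. The projection of $\Gamma$ onto $J_0$ is zero, so $\mathbb E\,\Phi\ge2n/3$.

The subspace $\{z\in\Gamma:z_i=0\}$ does not depend on $P_i$, and it has codimension at most one in $\Gamma$. Changing $P_i$ therefore changes the dimension of every projection of $\Gamma$ by at most one, and changes $\Phi$ by at most $11$. McDiarmid's inequality [25] gives
$$\Pr[\Phi<n/2]\le\exp\Big(-\frac{2(n/6)^2}{121\,n}\Big)=e^{-n/2178}.\qquad∎$$

### 3. Proof of Lemma 4

Fixing the outcomes $o$ fixes the whole sequence of operations. Replace each intermediate measurement by a CNOT onto a fresh ancilla, which is projected onto the observed value at the end. Since all qubits are finally measured, this branch acts on the input as a linear functional
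$$\sqrt{\beta_o}\,\langle m_o|=\langle y|\,U_tV_t\cdots U_1V_1U_0\,\big(I\otimes|0\cdots0\rangle\big).$$
Here the $U_i$ are Clifford unitaries, the $V_i$ are single-qubit gates, and $y$ is a bit string. In particular, the POVM element has rank at most one.

Expand each $V_i$ in the four Pauli operators, and commute these to the left. With $U=U_t\cdots U_0$, the vector $|m_o\rangle$ becomes a combination of at most $4^t$ vectors of the form
$$\big(I\otimes\langle0\cdots0|\big)U^\dagger|y'\rangle.$$
Each is zero or proportional to the stabilizer state left by measuring the ancillas of $U^\dagger|y'\rangle$ and finding all zeros. In the stabilizer formalism, the string $y'$ and the measured values affect only the signs of the generators [21]. All these states therefore belong to one stabilizer basis, whose group is computed from $U$ by Gaussian elimination. ∎
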